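# SMALL PARTIAL DISCLOSURE REQUIRES DISJOINT INDEPENDENT SUBSETS

Claude

*Autonomous unpublished manuscript*

### Fixed SUM Histories on Independent Records

## ABSTRACT

A statistical database that answers SUM queries exactly leaks some information about its individual records. Motgi's ENTROPY-AUDITING takes a large number of disjoint independent subsets as evidence that the leak is small. We ask the converse. Are such subsets necessary, or can a favorable prior protect the records without them?

We show that they are necessary, for histories fixed in advance and independent real-valued records. Let κ be the fractional packing number of the subsets that are independent for every query of the history. Let L be the largest mutual information, in nats, between a record and the answers. If each record differs from an independent copy with probability at least γ > 0, then κ ≥ 1/(2L) − 2/γ. If each record has Shannon entropy at least H, then L ≥ min{H, ½ ln(κ/(κ−1))} − O(1). Both bounds are tight up to additive constants, and neither needs a moment or smoothness assumption.

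Consequently, among non-discrete priors, suitably scaled Gaussians minimize disclosure up to an absolute constant factor, and the factor tends to 1 as κ → 1 or κ → ∞. The number κ is computable in polynomial time, whereas the single-query packing problem left open by Motgi is NP-hard.

## CHAPTER 1. INTRODUCTION

A statistical database holds private values $x_1,\dots,x_n$ and releases aggregates of them. An auditor decides which aggregates may be released. If the only concern is exact disclosure of real values, it can answer $n-1$ linearly independent SUM queries. Partial disclosure is a stricter concern, and it depends on the adversary's prior.

Motgi [1] measures partial disclosure by the mutual information between one record and the answers. His auditor counts disjoint *independent subsets*: groups of records that can change the new answer while all earlier answers and all other records stay fixed. Table 1.1 gives an example. Each of $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$ can change $q_1$, and each can change $q_2$ without changing $q_1$.

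**Table 1.1: A history with three disjoint common independent subsets**

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ |
|---|---|---|---|---|---|---|
| $q_1$ | 1 | 1 | 1 | 1 | 1 | 1 |
| $q_2$ | 1 | 1 | 1 | 0 | 0 | 0 |

We ask whether privacy can ever be had without such subsets. For sums modulo 2 it can. On fair bits, the $n-1$ answers $x_j+x_{j+1} \bmod 2$ reveal nothing about any single record. A prior on the real line may have lattice structure, gaps and heavy tails at many scales, so it is conceivable that some prior imitates this behavior.

We prove that none does, provided the records are independent and the history is fixed in advance. For non-discrete records, let $L^*$ be the least disclosure that any prior permits. Then $1/(2L^*)$ is within 1 of the maximum number of disjoint subsets that are independent for every query. For discrete records the necessity holds with an explicit additive loss. For example, a history that discloses at most 1% of each fair bit must have 68 such subsets, and one with 74 achieves this level.

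The result rests on two inequalities. The first bounds the total disclosure from below by about half a nat per query. The second says, for non-discrete records,

$$\sum_{i=1}^n e^{-2I(x_i;\,Ax)}\le C\,(n-\operatorname{rank}A)$$

with an absolute constant $C$. Gaussian records give equality with $C=1$.

Chapter 2 reviews earlier work and Chapter 3 fixes the model. Chapter 4 states the two inequalities, and Chapter 5 uses them to answer our question. Chapter 6 treats computation and Chapter 7 concludes. The longer proofs are in the appendices.

## CHAPTER 2. RELATED WORK

### 2.1. Auditing and Reconstruction

Classical auditors prevent exact disclosure [2, 3]. Auditors against partial disclosure [4, 5] and noiseless privacy [6] prove safety under specified priors. Reconstruction attacks [7] give impossibility results for queries chosen by the attacker. Our lower bounds concern every fixed history and every product prior.

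### 2.2. Entropy Power Inequalities

The closest result is the inequality of Artstein, Ball, Barthe and Naor [8], extended by Madiman and Barron [9] and stated for vectors in [10]. For $m$ linearly independent queries on records with densities, it gives $L\ge\frac m2\ln\frac n{n-1}$. The density case of our Theorem 1 is a direct consequence of that inequality. The bound stays below ½ for all $m<n$, so it cannot show that disclosure grows as $m/n\to1$. Zamir and Feder [11] bound the joint entropy of the answers, but not the information about one record.

Linear estimation (see [12] for Gaussian data) gives $\sum_i\nu_ie^{-2I(x_i;Ax)}\le n-m$. Here $\nu_i$ is the ratio of entropy power to variance, which can be arbitrarily small. Theorem 2 replaces it by an absolute constant.

For discrete variables, Tao [13] and Wang [14] proved high-entropy inequalities for one sum of two variables. Tao's conjectured analogue of [8] has also recently been proved; see the account in [15]. The vector inequalities of [15] need lattice regularity, and their error terms depend on the dimension. The weak polynomial Freiman–Ruzsa theorem [16] is dimension-free and similar in spirit to Theorem 1, but it does not supply the sharp coefficient ½. We know of no earlier form of Theorem 2, or of Theorem 1 for arbitrary discrete priors.

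### 2.3. Borrowed Ideas

Smoothing discrete variables with uniform noise is standard; see [17]. The subadditivity in Appendix A is the Kaimanovich–Vershik inequality [18]. The sign statistic in Appendix B is modeled on the regression depth of Rousseeuw and Hubert [19], which Gao [20] analyzes by VC theory. The choice of Gaussian variances follows Barthe [21] and Forster [22]. The packing theorem is due to Edmonds [23].

## CHAPTER 3. PRELIMINARIES

### 3.1. Problem Specification

The records $x_1,\dots,x_n$ are independent, non-constant real random variables. A record is *discrete* if it is concentrated on a countable set.

A history consists of $m\ge1$ linearly independent queries $q_1,\dots,q_m$, fixed in advance. Redundant queries add no information and are discarded. The queries form the rows of a matrix $A$ with columns $a_1,\dots,a_n$, and the answers are $Q=Ax$. SUM queries have 0/1 coefficients, but our inequalities allow any real coefficients. As in [1], the adversary is computationally unbounded.

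### 3.2. Disclosure Measures

All logarithms are natural. We write

$$I_i=I(x_i;Q),\qquad L=\max_i I_i,\qquad \gamma_i=\Pr(x_i\ne x_i'),$$

where $x_i'$ is an independent copy of $x_i$. Let $H_i=I(x_i;x_i)$. This is the Shannon entropy of a discrete record, and is $\infty$ otherwise. For i.i.d. records of finite entropy $H$, the measure of [1] is $l_p=L/H$.

### 3.3. Common Independent Subsets

We restate Definition 5 of [1] in linear form.

**Definition 1.** *A set $B\subseteq[n]$ is **independent** for $q_t$ if some vector $v$ supported on $B$ has $q_t\cdot v\neq0$ and $q_s\cdot v=0$ for all $s<t$. It is a **common independent subset** if it is independent for each of $q_1,\dots,q_m$.*

The first condition says that, after restriction to $B$, the query $q_t$ is not spanned by the earlier ones. Hence $B$ is a common independent subset exactly when the column submatrix $A_B$ has rank $m$. In particular, the order of the queries is irrelevant.

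**Definition 2.** *Let $k$ be the maximum number of disjoint common independent subsets. Let $\kappa$ be the maximum total of nonnegative weights on common independent subsets such that each record carries weight at most 1.*

For $S\subseteq[n]$, put $m(S)=m-\operatorname{rank}A_{[n]\setminus S}$. This is the dimension of the space of combinations of queries supported on $S$. Edmonds' theorem [23] says that $j$ disjoint column bases exist if and only if $|S|\ge j\,m(S)$ for all $S$. Applying it also with repeated columns gives

$$\kappa=\min_{S:\,m(S)>0}\frac{|S|}{m(S)},\qquad k=\lfloor\kappa\rfloor. \tag{1}$$

Thus $1\le\kappa\le n/m$, and $\kappa=1$ exactly when some record is a linear combination of the answers.

### 3.4. Problem Statement

Given a history, we want to know how small $L$ can be when the priors are chosen as favorably as possible. The benchmark will be

$$g(\kappa)=\tfrac12\ln\frac{\kappa}{\kappa-1},\qquad g(1)=\infty.$$

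For an integer $\kappa$, this is the disclosure of one sum of $\kappa$ i.i.d. Gaussians.

## CHAPTER 4. TWO INFORMATION INEQUALITIES

### 4.1. Few Queries - Paying for Smoothing with a Carry Bit

Entropy power inequalities need densities, so we add uniform noise to the answers. The difficulty is to keep its cost small for an arbitrary prior.

If the answers say little about $x_i$, then their law is nearly invariant under some shift $ba_i$ with $b\ne0$. We add two uniform variables along this shift. The fractional part of their sum is independent of each summand. All the cost therefore comes from the carry bit, and the near-invariance hides that bit.

**Theorem 1.** *(Few Queries) Let $B$ index $m$ linearly independent columns of $A$. Then*

$$\frac m2\le\sum_{i=1}^nI_i+2\sum_{\substack{i\in B\\ x_i\text{ discrete}}}\frac{I_i}{\gamma_i}. \tag{2}$$

The proof is in Appendix A.

### 4.2. Many Queries - Comparing Percentiles

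Two databases with the same answers differ by a vector of $\ker A$. Such a vector has a sign pattern from a family of VC dimension $O(n-m)$. No pattern in this family correlates strongly with the percentiles of a random database. Hence a database sampled from the posterior has nearly the true percentiles when $n-m$ is small compared with $n$. The argument uses only the order of the real line, so the shape of the prior does not matter.

**Theorem 2.** *(Many Queries) There is an absolute constant $C$ such that*

$$\sum_{i=1}^n\left(e^{-I_i/2}-e^{-H_i/2}\right)^4\le C\,(n-m). \tag{3}$$

The proof is in Appendix B. The subtracted term reflects the fact that a record cannot leak more than its entropy.

## CHAPTER 5. NECESSITY OF INDEPENDENT SUBSETS

### 5.1. The Main Result

**Theorem 3.** *(Packing and Disclosure) Fix a history and let the records be independent.*

*(a) If $\gamma_i\ge\gamma>0$ for all $i$, then $L\ge 1/(2\kappa+4/\gamma)$. If no record is discrete, then $L\ge1/(2\kappa)$.*

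*(b) If $H_i\ge H$ for all $i$, then*

$$e^{-L/2}\le e^{-H/2}+\big(C(1-1/\kappa)\big)^{1/4}. \tag{4}$$

*In particular, $L\ge\min\{H,g(\kappa)\}-C_1$ for an absolute constant $C_1$.*

*(c) For every $\varepsilon>0$, there are independent Gaussian records, with variances depending on the history, for which $L\le g(\kappa)+\varepsilon$.*

*Proof of (a) and (b).* Let $S$ attain the minimum in (1). The answers determine $m(S)=|S|/\kappa$ linearly independent combinations of the records in $S$. Regard these as a history on $|S|$ records. By data processing, it discloses at most $L$ about each of them.

Theorem 1 gives $m(S)/2\le|S|L+2m(S)L/\gamma$, and the last term is absent if no record is discrete. This is (a).

Theorem 2 gives $|S|\,(e^{-L/2}-e^{-H/2})_+^4\le C(|S|-m(S))$, which is (4). Since $(1-1/\kappa)^{1/4}=e^{-g(\kappa)/2}$, we may take $C_1=2\ln(1+C^{1/4})$. ∎

Part (c) is proved in Appendix C. Parts (a) and (b) remain true if MIN, MAX or other queries are answered as well, because further answers cannot reduce the disclosure.

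**Corollary 1.** *(The Most Favorable Prior) Let $L^*$ be the infimum of $L$ over independent non-discrete records. Then*

$$\kappa-1\le\frac1{2L^*}\le\kappa,\qquad g(\kappa)-C_1\le L^*\le g(\kappa).$$

*Hence $|k-1/(2L^*)|\le1$. For $\kappa>1$, the ratio $L^*/g(\kappa)$ is at least an absolute positive constant. It tends to 1, uniformly over histories, as $\kappa\to1$ or $\kappa\to\infty$.*

*Proof.* The displayed bounds follow from Theorem 3 and $g(\kappa)\le1/(2\kappa-2)$. For the ratio, use $L^*\ge g(\kappa)-C_1$ when $g(\kappa)\geq 2C_1$, and $L^*\ge1/(2\kappa)=(1-e^{-2g(\kappa)})/2$ otherwise. ∎

### 5.2. Limits on Query Availability

Substituting $L\le l_0H$ in Theorem 3 gives limits in the measure of [1].

**Corollary 2.** *Let the records be i.i.d. and discrete, with finite entropy $H$ and $\gamma=\gamma_1$. If a fixed history has $l_p\le l_0$, where $0<l_0<1$, then*

$$\frac nm\ge\kappa\ge\frac1{2l_0H}-\frac2\gamma,\qquad \frac{n-m}{n}\ge\frac{e^{-2l_0H}}C\left(1-e^{-(1-l_0)H/2}\right)^4.$$

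So for a given entropy and any threshold below 1, a constant fraction of the $n$ dimensions must go unanswered. That fraction does not depend on the shape of the prior.

### 5.3. Tightness

Theorem 3(c) shows tightness for non-discrete records. The bounds are also tight for i.i.d. discrete records and 0/1 queries.

**Proposition 1.** *(i) One sum of $n$ fair bits has $\kappa=n$ and $L\le\frac1{2n}+\frac{0.58}{n^2}$. Hence $\kappa\le\frac1{2L}+2$.*

*(ii) For all $n\ge2$ and $s\ge1$, there are i.i.d. integer records with $\ln s\le H\le\ln s+2$ for which the history $x_1+x_2,\dots,x_{n-1}+x_n$ has $L\le\min\{H,\,g(\kappa)+2\}$.*

The proof is in Appendix C. For fair bits and $l_0=0.01$, Corollary 2 requires $k\ge68$, while part (i) shows that a sum of 74 bits is safe.

Independent subsets are not sufficient for an arbitrary prior. Let the records be uniform on $M$ reals that are linearly independent over $\mathbb Q$. Their total has $\kappa=n$, but it reveals the multiset of values, so $L\ge\ln(M/n)$.

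## CHAPTER 6. COMPUTING THE PACKING NUMBERS

Edmonds' algorithm [23] finds $k$ in polynomial time. It uses only rank tests, which exact-disclosure auditors already perform [3]. Repeating each column $b$ times and asking for $a$ disjoint bases tests whether $\kappa\ge a/b$. By (1), it suffices to try $a,b\le n$, so $\kappa$ is also computable in polynomial time. A small value certifies that a history is unsafe under every prior covered by Theorem 3.

Motgi [1] leaves open how to compute the maximum number of disjoint independent subsets for a *single* new query. That problem is hard.

**Theorem 4.** *(Single Query) For every $\varepsilon>0$, it is NP-hard to approximate this maximum within a factor $n^{1/2-\varepsilon}$, even when each earlier query sums three records.*

*Proof.* Take a graph with $N$ vertices. Create a record $x_u$ for each vertex and a record $x_{uw}$ for each edge, so that $n\le N^2$. The earlier queries are $x_u+x_w+x_{uw}$, one per edge. The new query is $\sum_ux_u$.

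A vertex together with its incident edges is an independent subset: raise $x_u$ by 1 and lower each $x_{uw}$ by 1. Pairwise nonadjacent vertices give disjoint subsets.

Conversely, take disjoint independent subsets with witnesses $v^1,\dots,v^j$. For each $a$, choose a vertex $u_a$ with $v^a_{u_a}\ne0$. These vertices are distinct. If $u_a$ and $u_b$ were adjacent, then $v^a_{u_b}=v^b_{u_a}=0$ would force both witnesses to be nonzero on the joining edge, contradicting disjointness.

The maximum therefore equals the stability number of the graph. This is NP-hard to approximate within $N^{1-\varepsilon}$ [24]. ∎

## CHAPTER 7. FINAL REMARKS

For fixed SUM histories on independent records, small partial disclosure forces many disjoint independent subsets. Among non-discrete priors, their fractional packing number determines the least possible disclosure up to a constant factor, and asymptotically at both extremes.

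We have not determined $L^*$ exactly, and we have not optimized $C$. We conjecture that $C=1$ suffices for non-discrete records. This would give $L^*=g(\kappa)$ and extend the inequality of [8] from one sum to any linear map. Our results do not cover dependent records, or queries chosen in response to earlier answers.

## APPENDIX A. PROOF OF THEOREM 1

For independent random vectors in $\mathbb R^m$, write $\Delta(U\mid V)=I(U;U+V)$. If $U,U',V$ are independent, data processing and the chain rule give

$$\Delta(U\mid V+U')\le\Delta(U\mid V),\qquad \Delta(U+U'\mid V)\le\Delta(U\mid V)+\Delta(U'\mid V). \tag{5}$$

For the second inequality, bound its left side by $I(U,U';U+U'+V)=\Delta(U\mid U'+V)+\Delta(U'\mid V)$.

**Lemma 1.** *Let $U_1,\dots,U_N$ be independent bounded random vectors in $\mathbb R^m$ with sum $Z$. If each $Z-U_j$ has a bounded density, then $\sum_j\Delta(U_j\mid Z-U_j)\ge m/2$.*

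*Proof.* For independent summands with densities and finite covariances, [10, Theorem 1] gives

$$(N-1)\,e^{2h(Z)/m}\ge\sum_je^{2h(Z-U_j)/m},$$

where $h$ is differential entropy. Apply this after adding independent Gaussian noise to each $U_j$, and let the noise variance tend to 0. Each entropy converges. Indeed, noise cannot decrease entropy, and entropy is upper semicontinuous under weak convergence with convergent second moments.

Put $\Delta_j=h(Z)-h(Z-U_j)=\Delta(U_j\mid Z-U_j)$. We obtain $1\le\sum_j(1-e^{-2\Delta_j/m})\le\frac2m\sum_j\Delta_j$. ∎

**Lemma 2.** *(Carry Bit) Let $u,u'$ be uniform on $[0,1)$, let $\beta$ be a fair bit, and let $u,u',\beta,V$ be independent. For $z\in\mathbb R^m$,*

$$\Delta(uz\mid V+u'z)\le\Delta(\beta z\mid V).$$

*Proof.* Write $u+u'=w+c$ with $w\in[0,1)$ and $c\in\{0,1\}$. Then $w$ is independent of $u$, and $c$ is a fair bit determined by $(u,w)$. Hence

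$$I(u;V+(u+u')z)\le I(u;w,V+cz)=I(u;V+cz\mid w)\le I(u,w;V+cz)=I(c;V+cz).\qquad∎$$

Define $\eta_i=\inf_{b\ne0}\Delta(\beta ba_i\mid Q)$.

**Lemma 3.** *We have $\eta_i\le I_i/\gamma_i$. If $x_i$ is not discrete and $I_i<\infty$, then $\eta_i=0$.*

*Proof.* Let $P$ be the law of $Q$, and let $P_s$ be the law of $Q-x_ia_i+sa_i$. Then $I_i=\mathbb E\,D(P_{x_i}\|P)$. For $s\ne t$, the Jensen–Shannon divergence satisfies

$$\eta_i\le\Delta\big(\beta(t-s)a_i\mid Q-x_ia_i\big)=\operatorname{JS}(P_s,P_t)\le\tfrac12D(P_s\|P)+\tfrac12D(P_t\|P).$$

The first inequality is (5). The last holds because the average of $P_s$ and $P_t$ minimizes the right side over all choices of $P$. Averaging over independent $s,t$ distributed as $x_i$ gives $\gamma_i\eta_i\le I_i$.

In the second case, $P_s\ll P$ for uncountably many $s$. Since $L^1(P)$ is separable, there are $s\ne t$ with $P_s$ and $P_t$ arbitrarily close in total variation. The Jensen–Shannon divergence is at most the total variation distance, so $\eta_i=0$. ∎

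*Proof of Theorem 1.* We may assume that every $I_i$ is finite. Suppose first that the records are bounded. For $i\in B$, choose $b_i\ne0$ and put $z_i=b_ia_i$. Let

$$D=\sum_{i\in B}u_iz_i,\qquad D'=\sum_{i\in B}u_i'z_i,$$

with fresh independent uniform variables $u_i,u_i'$. Both vectors have bounded densities, so Lemma 1 applies to the summands $x_1a_1,\dots,x_na_n,D,D'$.

By (5), the term of $x_ia_i$ is at most $I_i$. The terms of $D$ and $D'$ are equal. By (5) and Lemma 2,

$$\Delta(D\mid Q+D')\le\sum_{i\in B}\Delta(u_iz_i\mid Q+u_i'z_i)\le\sum_{i\in B}\Delta(\beta z_i\mid Q).$$

Taking the infimum over the $b_i$ gives $m/2\le\sum_iI_i+2\sum_{i\in B}\eta_i$. Lemma 3 now yields (2).

For unbounded records, condition on the event $E=\{\max_j|x_j|\le R\}$. The records remain independent, and

$$\Pr(E)\,I(x_i;Q\mid E)\le I(x_i;Q\mid\mathbf 1_E)\le I_i+H(\mathbf 1_E).$$

As $R\to\infty$, the conditioned values of $\gamma_i$ converge to $\gamma_i$. Non-discrete records remain non-discrete for large $R$. So (2) passes to the limit. ∎

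## APPENDIX B. PROOF OF THEOREM 2

For a real random variable $y$ with an independent copy $y'$, define

$$\phi(t)=\Pr(|y-y'|\le|t|),\qquad \psi(t)=\mathbb E\big[\operatorname{sgn}(t)\operatorname{sgn}(t+y-y')\big],$$

where $\operatorname{sgn}0=0$. By symmetry, $\psi(t)=\Pr(-|t|<y-y'\le|t|)$. Thus $\psi(0)=0$, $\psi(t)\ge\phi(t)/2$ for $t\ne0$, and $\psi(t)\to1$ as $|t|\to\infty$.

**Lemma 4.** *(One Record) Let $W$ be a real random variable independent of $y$. Put $J=I(y;y+W)$ and $H=I(y;y)$. Then*

$$e^{-J/2}\le e^{-H/2}+\sqrt{6e\,\mathbb E\psi(W)}.$$

*Proof.* We first show that, for all $w\in\mathbb R$ and $r\ge0$,

$$\Pr(|y'-y+w|\le r)\le3\phi(r). \tag{6}$$

For $r>0$, let $p_j$ and $p_j'$ be the probabilities that $y$ and $y'+w$, respectively, lie in $[jr,(j+1)r)$. The left side of (6) is at most $\sum_jp_j(p'_{j-1}+p_j'+p'_{j+1})$. Both $\sum p_j^2$ and $\sum p_j'^2$ are at most $\phi(r)$, so Cauchy–Schwarz gives (6). The case $r=0$ follows by letting $r\downarrow0$.

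The set $\{t:\phi(t)\le s\}$ is either empty or an increasing union of intervals $[-r,r]$ with $\phi(r)\le s$. Take $y'$ independent of $(y,W)$. Then (6) gives $\Pr(\phi(y'-y+W)\le s)\le3s$. Hence, for $\varepsilon>0$,

$$\mathbb E\,e^{-\phi(y'-y+W)/\varepsilon}\le\int_0^\infty e^{-t}\,3\varepsilon t\,dt=3\varepsilon.$$

Apply the Donsker–Varadhan inequality to the pair $(y,y+W)$ with the test function $(a,b)\mapsto-\phi(b-a)/\varepsilon$. It gives $J\ge-\mathbb E\phi(W)/\varepsilon-\ln(3\varepsilon)$. Letting $\varepsilon\downarrow\mathbb E\phi(W)$, we obtain

$$e^{-J}\le3e\,\mathbb E\phi(W). \tag{7}$$

Now put $p=\Pr(W\ne0)$ and $\rho=6e\,\mathbb E\psi(W)$. If $p=0$, then $J=H$ and we are done. Otherwise, revealing whether $W=0$ adds at most the binary entropy $h_2(p)$ to the information.

Given $W=0$, the information is $H$. Given $W\ne0$, the mean of $\phi(W)$ is at most $2\mathbb E\psi(W)/p$, so by (7) the information is at least $\ln(p/\rho)$. With the convention $0\cdot\infty=0$,

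$$J\ge(1-p)H+p\ln\frac p\rho-h_2(p)\ge(1-p)H+p\ln\frac1\rho-2h_2(p)\ge-2\ln\big(e^{-H/2}+\sqrt\rho\big).$$

The last step is Gibbs' inequality $(1-p)a+pb-h_2(p)\ge-\ln(e^{-a}+e^{-b})$. ∎

We use the following standard bound. If $\mathcal F$ is a family of subsets of $[n]$ with VC dimension at most $D$, where $D\ge1$, and the $\epsilon_i$ are independent fair signs, then

$$\mathbb E\max_{F\in\mathcal F}\Big|\sum_{i\in F}\epsilon_i\lambda_i\Big|\le C'\sqrt D\qquad\text{whenever }\|\lambda\|_2=1. \tag{8}$$

Here $C'$ is absolute. This is Dudley's inequality combined with the VC covering bound for the probability measure $(\lambda_i^2)$ [25, Theorems 8.1.3 and 8.3.18].

**Lemma 5.** *(Uniform Deviation) Let $K\subseteq\mathbb R^n$ be a subspace of dimension $d\ge1$, and let $\|\lambda\|_2=1$. Let the pairs $(\sigma_i,\xi_i)\in\{0,1\}\times\mathbb R$ be independent, and put*

$$G(v,w)=\sum_i\lambda_i\sigma_i\operatorname{sgn}(v_i)\operatorname{sgn}(w_i+\xi_i).$$

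*Then $\mathbb E\sup_{v,w\in K}|G(v,w)-\mathbb EG(v,w)|\le C_0\sqrt d$ for an absolute constant $C_0$.*

*Proof.* The supremum is universally measurable, being the supremum of a jointly Borel function. Write $f_i=\sigma_i\operatorname{sgn}(v_i)\operatorname{sgn}(w_i+\xi_i)$. By symmetrization, the expectation is at most $2\,\mathbb E\sup_{v,w}|\sum_i\epsilon_i\lambda_if_i|$.

Fix $(\sigma,\xi)$. Any $N\ge d$ affine functions on $\mathbb R^d$ have at most $\sum_{j\le d}2^j\binom Nj\le(2eN/d)^d$ sign patterns, counting zero as a sign. So on any $N$ indices, $f$ takes at most $(2eN/d)^{2d}$ values. For $N=13d$ this is less than $2^N$.

The sets $\{i:f_i=1\}$ therefore form a family of VC dimension less than $13d$, and so do the sets $\{i:f_i=-1\}$. Apply (8) to both families. ∎

*Proof of Theorem 2.* Let $K=\ker A$ and $d=n-m$. If $d=0$, then $I_i=H_i$ for all $i$, so assume $d\ge1$. Let $\psi_i$ be the function $\psi$ of the record $x_i$. Put

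$$\delta_i=\big(e^{-I_i/2}-e^{-H_i/2}\big)^2,$$

and fix a unit vector $\lambda$ with nonnegative entries.

*Step 1: resampling.* Let $T$ be a uniformly random subset of $[n]$, independent of $x$, with indicator vector $\sigma$. Let $K_T=\{v_T:v\in K\}$. The answers determine the coset $x_T+K_T$. Using fresh randomness, draw $\tilde x_T$ from the conditional law of $x_T$ given this coset. Draw the remaining coordinates of $\tilde x$ independently from their priors.

Given $T$, the vector $\tilde x$ has the law of $x$. Also $\tilde x_T-x_T\in K_T$, so the set

$$\mathcal V=\{v\in K:v_T=\tilde x_T-x_T\}$$

is nonempty.

*Step 2: the differences are small.* Let $x'$ be a further independent copy of $x$. Define $G$ as in Lemma 5 with $\xi=x-x'$, and $\tilde G$ with $\xi=\tilde x-x'$. Both satisfy the hypotheses of that lemma. Let $R$ and $\tilde R$ be their maximal deviations.

For each fixed $v\in K$,

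$$\mathbb EG(v,v)=\tfrac12\sum_i\lambda_i\psi_i(v_i),\qquad \mathbb E\tilde G(v,0)=0.$$

For $v\in\mathcal V$ we have $G(v,v)=\tilde G(v,0)$, since $v_i+x_i=\tilde x_i$ on $T$. Therefore

$$\sum_{i=1}^n\lambda_i\psi_i(v_i)\le2(R+\tilde R)\qquad\text{for all }v\in\mathcal V. \tag{9}$$

Call $i$ *determined* if every $u\in K$ with $u_T=0$ has $u_i=0$. In that case there is a linear functional $\ell_i$, depending on $T$, with $v_i=\ell_i(v_T)$ for all $v\in K$. Put $W_i=\ell_i(\tilde x_T-x_T)$ and $r_i=\psi_i(W_i)$. If $i$ is not determined, put $r_i=1$.

A real vector space is not a finite union of proper subspaces. So some $u\in K$ with $u_T=0$ is nonzero at every undetermined index. Apply (9) to $v+su$ and let $s\to\infty$. Taking expectations and using Lemma 5 gives

$$\sum_i\lambda_i\,\mathbb Er_i\le4C_0\sqrt d. \tag{10}$$

*Step 3: small differences mean disclosure.* Fix $i$ and a set $T$ not containing $i$. Suppose that $i$ is determined. Then $W_i$ depends only on $x_T$ and fresh randomness, so it is independent of $x_i$. Moreover,

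$$x_i+W_i=\big(x_i-\ell_i(x_T)\big)+\ell_i(\tilde x_T).$$

The first term is a linear functional of $x$ that vanishes on $K$, so it is a function of $Q$. The second is generated from $Q$ and fresh randomness. Hence $I(x_i;x_i+W_i)\le I_i$.

Since $I_i\le H_i$, Lemma 4 gives $\mathbb E[r_i\mid T]\ge\delta_i/(6e)$. The same bound holds trivially when $i$ is not determined. As $\Pr(i\notin T)=1/2$, we get $\mathbb Er_i\ge\delta_i/(12e)$.

By (10), $\sum_i\lambda_i\delta_i\le48e\,C_0\sqrt d$ for every nonnegative unit vector $\lambda$. Hence $\sum_i\delta_i^2\le(48e\,C_0)^2d$, which is (3). ∎

## APPENDIX C. PROOFS OF THEOREM 3(c) AND PROPOSITION 1

*Proof of Theorem 3(c).* Assume $\kappa>1$, since otherwise there is nothing to prove. Normalize an optimal fractional packing and shrink each of its sets to a column basis. This gives a random basis $B$ with $p_i=\Pr(i\in B)\le1/\kappa$.

Give $x_i$ variance $e^{t_i}$, and put

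$$\Sigma=\sum_ie^{t_i}a_ia_i^{\top},\qquad F(t)=\ln\det\Sigma-\sum_ip_it_i.$$

By the Cauchy–Binet formula, $\ln\det\Sigma\ge\ln(\det A_B)^2+\sum_{i\in B}t_i$ for every basis $B$. Averaging over $B$ shows that $F$ is bounded below.

A minimizer of $F(t)+\theta\sqrt{1+\|t\|^2}$ therefore exists for each $\theta>0$, and it satisfies $\|\nabla F\|\le\theta$. Now $\partial_iF=\tau_i-p_i$, where $\tau_i=e^{t_i}a_i^{\top}\Sigma^{-1}a_i$. So $\tau_i\le1/\kappa+\theta$ for all $i$.

Gaussian conditioning gives $I_i=-\frac12\ln(1-\tau_i)$, and we let $\theta\to0$. Since $\sum_i\tau_i=m$, this formula also shows that Gaussian records satisfy $\sum_ie^{-2I_i}=n-m$. ∎

*Proof of Proposition 1.* (i) Let $M$ be the mean of the signs $2x_i-1$. Given the sum, each bit equals 1 with probability $(1+M)/2$. Using $\mathbb EM^2=1/n$ and $\mathbb EM^4\le3/n^2$,

$$L=\mathbb E\sum_{j\ge1}\frac{M^{2j}}{2j(2j-1)}\le\frac{\mathbb EM^2}2+\Big(\ln2-\frac12\Big)\mathbb EM^4\le\frac1{2n}+\frac{0.58}{n^2}.$$

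(ii) Let $\Pr(x_i=t)=e^{-\pi t^2/s^2}/\vartheta(s)$ for $t\in\mathbb Z$, where $\vartheta(s)$ is the normalizing sum. Poisson summation gives $\vartheta(s)=s\,\vartheta(1/s)$. So $\vartheta(s)\ge s$, and $\vartheta(s)/s$ is decreasing. Differentiating the latter gives $\pi\,\mathbb Ex_i^2/s^2\le1/2$. Also $\vartheta(s)\le1+s\le2s$. Since $H=\ln\vartheta(s)+\pi\,\mathbb Ex_i^2/s^2$, we obtain

$$\ln s\le H\le\ln(2s)+\tfrac12.$$

The kernel of the history is spanned by $(1,-1,1,\dots)$. Thus $\kappa=n/(n-1)$ and $g(\kappa)=\frac12\ln n$.

Put $s'=s/\sqrt n$. Given the answers, $x_i$ has weights $e^{-\pi(t-c)^2/s'^2}$ on $\mathbb Z$, for some real $c$. These weights are at most 1 and sum to at least $s'-1$. So every conditional probability is at most $2/s'$; this is trivial when $s'<2$. Hence $H(x_i\mid Q)\ge\ln(s'/2)$, and

$$I_i\le\tfrac12\ln n+\ln4+\tfrac12<g(\kappa)+2.$$

The bound $I_i\le H$ always holds. ∎
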